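# The Price of Private Queries in Hypothesis Selection with the Optimal Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In *hypothesis selection*, we receive samples from an unknown distribution and must choose one of $n$ candidates that is nearly closest to it in total variation. Aliakbarpour, Shi, Stevens and Wang gave a differentially private algorithm with the optimal approximation factor $3$ that runs in nearly-linear time. Because it privatizes every step, it protects more than its output: the *sequence of Scheffé queries it makes* is also private.

We determine the cost of this guarantee. For additive error $\sigma$, privacy parameter $\varepsilon$, failure probability $\beta$, and any query budget between $\tilde O(n/\beta)$ and $\beta n^{2-\Omega(1)}$, the sample complexity is
$$\Theta\left(\frac{\log n}{\sigma^2}+\frac{\log^2 n}{\beta\sigma\varepsilon}\right).$$
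The upper bound improves the earlier privacy term by a factor of $\log(n)/(\beta\sigma)$. The lower bound shows that the number of samples must be polynomial in $1/\beta$. This remains true under approximate privacy and for every approximation factor below $2+\sqrt2$. The dependence becomes polylogarithmic if we allow factor $5$ or query all pairs.

## 1 Introduction

Choosing a model for sensitive data is a basic task in private statistics. In *hypothesis selection*, the models are distributions $H_1,\dots,H_n$, and the data are i.i.d. samples from an unknown $P$. We seek a hypothesis within total variation distance $\alpha\cdot\mathrm{OPT}+\sigma$ of $P$, where $\mathrm{OPT}=\min_i d_{\rm TV}(H_i,P)$. The best factor attainable with a domain-independent sample size is $\alpha=3$ [DL01, BKM19, AACS26].

Under differential privacy, factor $3$ is attainable with logarithmically many samples by examining the Scheffé set of every pair of hypotheses [AAK21]. Aliakbarpour, Shi, Stevens and Wang [ASSW25] examine only a nearly-linear number of pairs, by growing a small set of *prompting* hypotheses that expose poor candidates. Their sample complexity has extra logarithmic factors and is polynomial in the inverse failure probability $1/\beta$. They attribute their sample overhead to privatizing each component separately.

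This design has a benefit that their theorem does not state. The pairs examined are determined by the outputs of the private components, so an observer who sees every query still learns little about any individual. This suggests a question: *how many samples does fast hypothesis selection need when its queries must be private too?* We answer it up to a constant factor.

**Applications:** The hypotheses may be served by their owners, who see which comparisons are requested. In a federated system, queries may be broadcast even though the answers are aggregated secretly. Private queries also arise automatically when an algorithm is a composition of private mechanisms whose outputs determine its queries. Our lower bounds therefore limit that design method even when no observer is present.

### 1.1 Problem setup

For $i\le j$, the *Scheffé set* is $S_{ij}=S_{ji}=\{x:H_i(x)<H_j(x)\}$. An algorithm accesses the hypotheses and the dataset $D=(x_1,\dots,x_s)$ only through *Scheffé queries*. The query $(i,j)$ returns:

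1. the masses $H_i(S_{ij})$ and $H_j(S_{ij})$;
2. for each $k\in[s]$, whether $x_k\in S_{ij}$.

This is at least as informative as a semi-distance query in the refined access model of [ASSW25]. The *transcript* consists of the sequence of queried pairs and the output. It does not contain the answers.

**Definition 1 (Transcript-private learner).** An algorithm is an $(\alpha,\varepsilon,\delta,\beta,\sigma)$-*transcript-private learner* if, for all $H_1,\dots,H_n$:

1. its transcript is $(\varepsilon,\delta)$-differentially private with respect to $D$;
2. for every $P$, when $D\sim P^s$, its output $\hat H\in\{H_1,\dots,H_n\}$ satisfies $d_{\rm TV}(\hat H,P)\le\alpha\,\mathrm{OPT}+\sigma$ with probability at least $1-\beta$.

Throughout, $n\ge2$ and $\varepsilon,\sigma\in(0,1)$, and $q$ bounds the number of queries in the worst case.

### 1.2 Our results

**Theorem 2 (Consequence of Theorems 5 and 7).** *Fix $\alpha\in[3,2+\sqrt2)$ and $\gamma>0$. There are constants $C,\sigma_0>0$ such that the following holds for large $n$. Suppose that $1/n\le\sigma\le\sigma_0$, $\beta\le1/80$, and*
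$$Cn\log^2(n)/\beta\le q\le\beta n^{2-\gamma}.$$
*Then the optimal sample complexity of an $(\alpha,\varepsilon,0,\beta,\sigma)$-transcript-private learner with $q$ queries is*
$$\Theta\left(\frac{\log n}{\sigma^2}+\frac{\log^2 n}{\beta\sigma\varepsilon}\right).$$

The first term is necessary even without privacy, by Fano's inequality (see [KST26, §1.1]). Table 1 lists the second term.

| Result | $\alpha$ | Privacy term in the sample complexity | Queries |
|---|---|---|---|
| [AAK21] | $3$ | $O\big(\frac{\log(n/\beta)}{\sigma\varepsilon}\big)$ | $O(n^2)$ |
| [ASSW25] | $3$ | $O\big(\frac{\log^3(n/\beta)}{\beta^2\sigma^2\varepsilon}\big)$ | $\tilde O\big(\frac n{\beta^2\sigma}\big)$ |
| Theorem 5 | $3$ | $O\big(\frac{\log^2(n/\beta)}{\beta\sigma\varepsilon}\big)$ | $\tilde O(n/\beta)$ |
| Theorem 7 | $<2+\sqrt2$ | $\Omega\big(\frac{\log^2(\beta n^2/q)}{\beta\sigma\varepsilon}\big)$ | $n\le q\ll\beta n^2$ |
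| Theorem 5 | $5$ | $O\big(\frac{\log^2(n/\beta)}{\sigma\varepsilon}\big)$ | $\tilde O(n)$ |

*Table 1: Hypothesis selection with a purely private transcript.*

For example, fix $\varepsilon$ and a small $\sigma$, and let $\beta=n^{-1/3}$. Factor $3$ needs $O(\log n)$ samples with all pairs queried, but $\Theta(n^{1/3}\log^2n)$ samples with $n^{3/2}$ queries. Factor $5$ needs only $O(\log^2n)$ samples with $\tilde O(n)$ queries.

For $0<\delta\le\varepsilon\sqrt\beta$, the same theorems give a privacy term of $1/(\sqrt\beta\,\sigma\varepsilon)$, up to factors polylogarithmic in $n$ and $1/\delta$.

**Open directions:** Aliakbarpour et al. ask whether nearly-linear time is compatible with the optimal sample complexity, and with a logarithmic dependence on $1/\beta$. Both answers are negative for transcript-private algorithms in the Scheffé model. Our lower bounds do not cover algorithms that protect only their output, or that sample the hypotheses or evaluate their densities. We also leave open where in $[2+\sqrt2,5]$ the polynomial dependence on $1/\beta$ disappears.

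### 1.3 Related work

Bun et al. [BKSW19] introduced private hypothesis selection. Without privacy, factor $3$ in nearly-linear time was obtained in [ABS24] and improved in [AACS26], with time polynomial in $1/\beta$. The recent algorithms of [AAC+26, KST26] remove that dependence by sampling the hypotheses and forming pointwise weighted quantiles. Our lower bounds concern samples and allow unlimited computation.

Transcript privacy is an instance of *differential obliviousness* [CCMS19, BNZ19]. Other lower bounds for private selection concern aggregation interfaces [AFN+26], private repetition [Tal24], and the local model [GKK+20]. The last of these works also connects hypothesis selection with maximum finding.

Our algorithm keeps the proxy distances of [ABS24] and adapts the exponential sampling and quantile score of [ASSW25]. Its two-sided sampling and product potential come from the game and linear programming solvers of [GK95, KY14]. Viewing a sample from multiplicative weights as an exponential mechanism follows [HRU13]. Our lower bounds end with the packing method [HT10] and the fingerprinting method [Tar08, BUV14]. Indistinguishable instances with different optimal hypotheses also underlie [BKM19]. The main new ingredient is the construction in Section 8, which forces a learner to solve $\Omega(1/\beta)$ search problems posed by the same samples.

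## 2 Preliminaries

### 2.1 Notation and basic concepts

We identify hypotheses with their indices and let $i^*$ attain $\mathrm{OPT}$. Write $\mathrm{clip}(x)=\min(1,\max(0,x))$. The notation $\tilde O$ hides logarithms in $n$, $1/\beta$ and $1/\sigma$.

**Empirical semi-distances:** Let $\hat P$ be the empirical distribution of $D$, and put
$$\hat w_i(j)=|H_j(S_{ij})-\hat P(S_{ij})|,\qquad W^*=\min_j\max_i\hat w_i(j).$$
Since $S_{ij}$ witnesses the distance between $H_i$ and $H_j$,
$$d_{\rm TV}(H_i,H_j)=|H_i(S_{ij})-H_j(S_{ij})|\le\hat w_i(j)+\hat w_j(i).\tag{1}$$

**Lemma 3.** *If $s\ge\ln(6n/\beta)/(2\sigma'^2)$, then with probability at least $1-\beta/3$,*
$$W^*\le\max_j\hat w_j(i^*)\le\mathrm{OPT}+\sigma'.$$

*Proof.* Apply Hoeffding's inequality and a union bound to the $n$ sets $S_{ji^*}$. ∎

### 2.2 Background: differential privacy

A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-*private* if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all datasets differing in one entry. When $\delta=0$, we say $\varepsilon$-*private*. The *sensitivity* of a function is its largest change between such datasets. Empirical semi-distances have sensitivity at most $1/s$, and taking maxima or order statistics preserves this bound.

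**Fact 4 ([DR14, BS16]).**

1. Sampling proportionally to weights whose natural logarithms have sensitivity $x$ is $2x$-private.
2. Adding Laplace noise $\mathrm{Lap}(b)$ to a function of sensitivity $x$ is $(x/b)$-private.
3. An adaptive composition of $\varepsilon_k$-private steps is $(\sum_k\varepsilon_k)$-private. For $\varepsilon\le1$ and $0<\delta\le1/2$, it is also $(\varepsilon,\delta)$-private if $\sum_k\varepsilon_k^2\le\varepsilon^2/(8\ln(1/\delta))$.
4. For an $\varepsilon$-private mechanism, changing $k$ entries changes probabilities by a factor of at most $e^{k\varepsilon}$.

## 3 Transcript-Private Hypothesis Selection Algorithm

### 3.1 Overview of our algorithm

Fix a fraction $\eta$. Call a list $J$ of hypotheses *$u$-safe* if, for every $i$, at most an $\eta$ fraction of its entries $j$ have $\hat w_i(j)>u$. When $u\approx W^*$, inequality (1) shows that most entries are valid outputs.

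In [ASSW25], each prompting hypothesis is selected against a fresh list of about $\log(n)/\beta$ candidates, and every draw consumes privacy. We keep one growing list. Each round draws one candidate with a low proxy distance and one prompting hypothesis with a high score. The score adds only the $M=\tilde O(1)$ largest violations that a hypothesis finds in the list, so its sensitivity stays small as the list grows.

An outer search locates $W^*$. Its early phases need little precision, so their privacy costs form a convergent series.

### 3.2 Algorithm

**Algorithm 1** (for $\alpha\in\{3,5\}$).

1. Set $\eta=\beta/3$ if $\alpha=3$, and $\eta=1/3$ if $\alpha=5$. Let $\sigma'=\sigma/6$, and let $\Phi$ be the least integer with $(4/5)^\Phi\le\sigma'$.
2. Set $\ell=0$, $u=1$ and $J=[1]$. Query all pairs containing $1$.
3. For $h=\Phi,\Phi-1,\dots,1$:
   - Set $\Delta=(u-\ell)/5$, $M=\lceil\log_2(48n^2/\beta)\rceil+h$ and $T=\lceil M/\eta\rceil$.
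   - Let $J'=\text{Draw-List}(\ell+\Delta,\Delta,M,T)$.
   - Let $V$ be the maximum over $i$ of the $M$-th largest entry of $(\hat w_i(j))_{j\in J'}$.
   - If $V+\mathrm{Lap}(\Delta/(2M))\le\ell+3.5\Delta$, set $J\leftarrow J'$ and $u\leftarrow u-\Delta$. Otherwise, set $\ell\leftarrow\ell+\Delta$.
4. If $\alpha=3$, output a uniformly random entry of $J$. If $\alpha=5$, output the $i\in[n]$ that minimizes the radius of the smallest total variation ball around $H_i$ containing at least two thirds of the entries of $J$.

**Algorithm 2:** $\text{Draw-List}(\tau,\Delta,M,T)$.

1. Set the proxy distances $\tilde W(j)=0$. Write $\phi_{ij}=\mathrm{clip}\big((\hat w_i(j)-\tau-\Delta)/\Delta\big)$.
2. For $t=1,\dots,T$:
   - Let $\mathrm{score}(i)$ be the sum of the $\min(M,t-1)$ largest values among $\phi_{ij_1},\dots,\phi_{ij_{t-1}}$.
   - Set $y_j=4^{-M\,\mathrm{clip}((\tilde W(j)-\tau)/\Delta)}$ and $z_i=2^{\mathrm{score}(i)}$.
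   - Independently draw $j_t$ proportionally to $y$ and $i_t$ proportionally to $z$.
   - Query all pairs containing $i_t$ or $j_t$, in a fixed order.
   - Set $\tilde W(j)\leftarrow\max(\tilde W(j),\hat w_{i_t}(j))$ for every $j$.
3. Return $[j_1,\dots,j_T]$.

**Theorem 5.** *Let $\alpha\in\{3,5\}$ and $\beta\le1/2$, with $\eta$ as in Step 1. Algorithm 1 is an $(\alpha,\varepsilon,0,\beta,\sigma)$-transcript-private learner with*
$$s=O\left(\frac{\log(n/\beta)}{\sigma^2}+\frac{\log^2(n/\beta)}{\eta\sigma\varepsilon}\right).$$
*For $(\varepsilon,\delta)$-privacy with $0<\delta\le1/2$, the second term can be replaced by*
$$\frac{\log^{3/2}(n/\beta)\sqrt{\log(1/\delta)}}{\sqrt\eta\,\sigma\varepsilon}.$$
*The algorithm makes $q=O\big(\frac n\eta\log\frac2\sigma\log\frac n{\beta\sigma}\big)$ queries and runs in time $\tilde O(qs)$.*

Sections 4, 5 and 6 prove privacy, correctness and the time bound, respectively.

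## 4 Proof of Privacy of Algorithm 1

Fix the hypotheses. The transcript is a post-processing of the drawn indices and the noisy values of $V$. Condition on all such values produced before a given step. Then:

- $\ln y_j$ has sensitivity at most $M\ln4/(s\Delta)$.
- $\ln z_i$ has sensitivity at most $M\ln2/(s\Delta)$, because the score is a maximum of sums of at most $M$ terms $\phi_{ij}$.
- $V$ has sensitivity at most $1/s$.

By Fact 4, phase $h$ consists of $2T_h+1$ steps, each of which is $3M_h/(s\Delta_h)$-private. These parameters do not depend on the data, and
$$\Delta_h=\tfrac15(4/5)^{\Phi-h}\ge\tfrac15(5/4)^{h-1}\sigma'.$$
Since $M_h=O(\log(n/\beta)+h)$ and $T_h\le2M_h/\eta$, summing over all steps gives
$$\sum_k\varepsilon_k=O\left(\frac{\log^2(n/\beta)}{\eta\sigma s}\right),\qquad\sum_k\varepsilon_k^2=O\left(\frac{\log^3(n/\beta)}{\eta\sigma^2s^2}\right).$$
Both privacy claims follow by composition. ∎

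## 5 Proof of Correctness of Algorithm 1

### 5.1 The list is safe at a feasible threshold

**Lemma 6.** *In any call to Draw-List with $\tau\ge W^*$, we have $\Pr[V\ge\tau+2\Delta]\le8n^22^{-M}$.*

*Proof.* Let $\Sigma_y=\sum_jy_j$ and $\Sigma_z=\sum_iz_i$. Initially both equal $n$. A hypothesis attaining $W^*$ always has $y_j=1$, so $\Sigma_y\ge1$. Also, $4^M\ge(6n/\beta)M\ge nT$.

Let primes denote values after round $t$. If $\phi_{i_tj}>0$, then $y_j'=4^{-M}$. Otherwise $y'_j\le y_j$. In both cases,
$$y_j'\le y_j(1-\phi_{i_tj})+4^{-M}.$$
The score of $i$ grows by at most $\phi_{ij_t}$, and $2^x\le1+x$ on $[0,1]$. Hence
$$\frac{\Sigma_y'}{\Sigma_y}\le1-\mathbb E_{j\sim y}\phi_{i_tj}+\frac1T,\qquad\frac{\Sigma_z'}{\Sigma_z}\le1+\mathbb E_{i\sim z}\phi_{ij_t}.$$
Given the past, the two right-hand sides are independent. With $\kappa=\mathbb E_{i\sim z,\,j\sim y}\phi_{ij}$, their product has expectation
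$$(1-\kappa+1/T)(1+\kappa)\le1+2/T.$$
After $T$ rounds, therefore, $\mathbb E\Sigma_z\le\mathbb E[\Sigma_y\Sigma_z]\le e^2n^2$.

If $V\ge\tau+2\Delta$, some final score equals $M$, so $\Sigma_z\ge2^M$. Markov's inequality completes the proof. ∎

### 5.2 Algorithm outputs a valid hypothesis

In phase $h$, the failure in Lemma 6 has probability at most $\beta2^{-h}/6$. The Laplace noise exceeds $\Delta/2$ in absolute value with probability $e^{-M}\le\beta2^{-h}/6$. Assume that none of these failures occurs and that the conclusion of Lemma 3 holds. This has probability at least $1-2\beta/3$.

We claim that $\ell\le W^*$ and $J$ is $u$-safe throughout. Both hold initially.

- If the test in Step 3 passes, then $V\le\ell+4\Delta=u-\Delta$. For each $i$, fewer than $M\le\eta T$ entries of $J'$ have $\hat w_i(j)>u-\Delta$. So $J'$ is $(u-\Delta)$-safe.
- If the test fails, then $V>\ell+3\Delta$. By Lemma 6, $W^*>\ell+\Delta$.

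At the end, $u\le\ell+\sigma'\le\mathrm{OPT}+2\sigma'$. By (1), all but an $\eta$ fraction of the entries $j$ of $J$ satisfy
$$d_{\rm TV}(H_j,H_{i^*})\le2\,\mathrm{OPT}+3\sigma'.$$
For $\alpha=3$, every such entry is a valid output, so the total failure probability is at most $\beta$.

For $\alpha=5$, the balls of radius $2\,\mathrm{OPT}+3\sigma'$ around $H_{i^*}$ and around the output each contain at least two thirds of $J$. They intersect, so the output is within $5\,\mathrm{OPT}+6\sigma'$ of $P$. ∎

## 6 Proof of Time Complexity of Algorithm 1

There are $O(\log(2/\sigma))$ phases, each with $O(\log(n/(\beta\sigma))/\eta)$ rounds. A round makes at most $2n$ queries, each taking $O(s)$ time. For every $i$, a heap of the $M$ largest values $\hat w_i(j_t)$ maintains both its score and its contribution to $V$. By (1), all distances used in Step 4 have already been obtained. This completes the proof of Theorem 5. ∎

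## 7 Lower Bounds

**Theorem 7.** *Fix $\alpha<2+\sqrt2$. There are constants $c,\sigma_0,K_0>0$ with the following property. Let $\sigma\le\sigma_0$, $\beta\le1/80$ and $n\le q\le\beta n^2/K_0$. Every $(\alpha,\varepsilon,\delta,\beta,\sigma)$-transcript-private learner with $q$ queries satisfies:*

1. *if $\delta=0$, then $s\ge c\log^2(\beta n^2/q)/(\beta\sigma\varepsilon)$;*
2. *if $\delta\le\varepsilon\sqrt\beta$, then $s\ge c/(\sqrt\beta\,\sigma\varepsilon)$.*

### 7.1 Reduction to finding a special block

Put
$$m=\lfloor1/(4\beta)\rfloor\ge20,\qquad N=2\lfloor n/(2m)\rfloor,\qquad K=mN^2/q.$$
Since $n/(2m)\le N\le n/m$, we have $\beta n^2/q\le K\le N$. Set $a=\lfloor K^{1/4}\rfloor$ and $t=\lfloor\frac18\log_3a\rfloor$. We take $K_0$ large, so that in particular $t\ge1$.

Split the first $mN$ indices into *blocks* $B_1,\dots,B_m$ of size $N$. Split each $B_v$ into equal *halves* $Y_v$ and $Z_v$, and write $Y=\bigcup_vY_v$ and $Z=\bigcup_vZ_v$.

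A *profile* $\pi=(\pi_1,\dots,\pi_m)$ gives a total order on each block. Under a distribution $\mathcal D$ on profiles, an index is the *leader* of its block if it comes first with probability one. A *record* is either blank or a profile.

A *comparison algorithm* is told which of its input records are blank. When it queries a pair in one block, it learns their relative order in every nonblank record. Other queries return nothing.

**Lemma 8.** *A learner as in Theorem 7 yields a number $\theta=O(\sigma)$ and a comparison algorithm $\mathcal M$ on $s$ records, making at most $q$ queries, such that:*

1. *The transcript of $\mathcal M$ is $(\varepsilon,\delta)$-private.*
2. *Suppose the records are i.i.d., drawn from $\mathcal D$ with probability $\theta$ and blank otherwise. If every block has a leader under $\mathcal D$, and only the leader of $B_v$ lies in $Y$, then $\mathcal M$ outputs an index in $B_v$ with probability at least $3/4$.*

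To recognize that block, an algorithm must compare elements near the front of many blocks. Given an order on a block, call a pair of distinct elements *critical* if both lie in its first $a$ positions. Call a query *fresh* if it is critical and disjoint from all earlier fresh queries. Let $\mathcal U_Y$ and $\mathcal U_Z$ be the uniform distributions on orders of a block whose first element lies in $Y$ and in $Z$, respectively.

**Lemma 9.** *Suppose a randomized algorithm makes comparisons in one unknown order of a block and then accepts or rejects. Let $F$ count its fresh queries. If $K_0$ is large enough, then*
$$\Pr_{\mathcal U_Z}[\text{accept or }F>t]\ge\Pr_{\mathcal U_Y}[\text{accept}]-0.02.$$

We prove these lemmas in Sections 8 and 9.

### 7.2 Pure privacy

Draw $\pi\sim\mathcal U_Z^m$ and run $\mathcal M$ with $\mathcal D$ concentrated on $\pi$. Let $F_v$ count the fresh queries in $B_v$.

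Apply Lemma 9 to the algorithm that generates the other blocks and the pattern of blanks itself, runs $\mathcal M$, and accepts if the output lies in $B_v$. By Lemma 8,
$$\Pr[F_v>t]\ge0.73-\Pr[\text{output}\in B_v].$$
The expected number of blocks with $F_v>t$ is thus at least $0.73m-1\ge m/2$. With probability at least $1/3$, there are at least $m/4$ such blocks.

Set $k=\lceil m(t+1)/4\rceil$. Let $E_\pi$ be the set of transcripts containing $k$ disjoint pairs that are critical for $\pi$. We have shown that the transcript lies in $E_\pi$ with probability at least $1/3$.

Now consider a *fixed* transcript. The law $\mathcal U_Z$ has density at most $2$ with respect to the uniform law. Hence $k$ given disjoint pairs are all critical with probability at most $(2a^2/N^2)^k$. The fixed transcript therefore lies in $E_\pi$ with probability at most
$$\binom qk\left(\frac{2a^2}{N^2}\right)^k\le\left(\frac{8e\,a^2}{K}\right)^k\le K^{-k/4}.\tag{2}$$
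This bound also holds for the transcript of $\mathcal M$ on the all-blank input, which is independent of $\pi$.

By Markov's inequality, at most $6\theta s$ records are nonblank with probability at least $5/6$. Apply Fact 4(4) for each $\pi$ and each such pattern of blanks, and then average. By (2),
$$\frac13\le e^{6\varepsilon\theta s}K^{-k/4}+\frac16.$$
Thus $\varepsilon\theta s=\Omega(k\log K)=\Omega(m\log^2K)$, which proves part 1. ∎

### 7.3 Approximate privacy

Independently for each block $v$, make the following choices.

- Choose a uniform leader in $Z_v$, and two independent uniform orders $\pi_v^0,\pi_v^1$ that start with it.
- Let $\rho_v$ equal $0$ or $1$ with probability $1/4$ each. Otherwise, draw it from the density on $(0,1)$ proportional to $(\rho(1-\rho))^{-1/2}$.

Let $b_k\sim\mathrm{Ber}(\theta)$ indicate that record $k$ is nonblank. In that case, it orders block $v$ by $\pi_v^{x_{kv}}$, with independent $x_{kv}\sim\mathrm{Ber}(\rho_v)$.

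Let $f_v$ indicate that $\mathcal M$ queries two distinct elements in positions $2,\dots,a$ of $\pi_v^1$. Put $\psi_v(\rho)=\mathbb E[f_v\mid\rho_v=\rho]$, which is a polynomial in $\rho$.

**The transcript distinguishes the endpoints.** Given $\rho_v=1$, block $v$ has the single order $\pi_v^1\sim\mathcal U_Z$. Two fresh queries force $f_v=1$, because one of them avoids the leader. As before, Lemmas 8 and 9 give
$$\psi_v(1)\ge0.73-\Pr[\text{output}\in B_v\mid\rho_v=1]\ge0.73-4\Pr[\text{output}\in B_v].$$
Given $\rho_v=0$ and the leader, the transcript is independent of $\pi_v^1$. If $q_v$ counts the queries inside $B_v$, then $\psi_v(0)\le4(a/N)^2\,\mathbb Eq_v$. Consequently,
$$\sum_v\big(\psi_v(1)-\psi_v(0)\big)\ge0.73m-4-\frac{4ma^2}K\ge\frac m3.\tag{3}$$

**The transcript correlates with the records.** Let $\xi_{kv}=(x_{kv}-\rho_v)/\sqrt{\rho_v(1-\rho_v)}$, with $\xi_{kv}=0$ when $\rho_v\in\{0,1\}$. Differentiating the Bernoulli likelihood gives
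$$\mathbb E\Big[f_v\sum_kb_k\xi_{kv}\;\Big|\;\rho_v=\rho\Big]=\sqrt{\rho(1-\rho)}\,\psi_v'(\rho).$$
Integrating over $\rho_v$ gives a fixed positive multiple of $\psi_v(1)-\psi_v(0)$. By (3),
$$\sum_k\mathbb E[b_k\langle f,\xi_k\rangle]=\Omega(m).\tag{4}$$

**Privacy limits the correlation.** Condition on $b_k=1$, and compute $f'$ from a run with record $k$ blanked. Put $X=\langle f,\xi_k\rangle$ and $X'=\langle f',\xi_k\rangle$. For fixed inputs, both are bounded in absolute value by $\|\xi_k\|_1$. Integrating the privacy inequality over their positive and negative tails, and then averaging, gives
$$\mathbb EX\le\mathbb EX'+(e^\varepsilon-1)\mathbb E|X'|+2\delta\,\mathbb E\|\xi_k\|_1.$$
Given $\rho$ and the orders, the coordinates of $\xi_k$ are independent of each other and of $f'$. They have mean zero and variance at most one. Hence $\mathbb EX'=0$, $\mathbb E|X'|\le\sqrt m$ and $\mathbb E\|\xi_k\|_1\le m$.

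The left side of (4) is therefore at most $\theta s(2\varepsilon\sqrt m+2\delta m)\le3\theta s\varepsilon\sqrt m$. This proves part 2. ∎

## 8 Constructing the Hard Instances

We now prove Lemma 8. For each leader $g$, we build an instance in which $H_g$ is close to $P$. Scheffé queries cannot distinguish these instances, so the learner's output must be acceptable in all of them.

We may assume $\alpha\ge3$. Set
$$p=\frac{2+\sqrt2-\alpha}{22},\qquad\mu=\sqrt2-1,\qquad L=\frac{5p}\sigma,\qquad\sigma_0=p^2.$$
Then $p<1/50$ and $L\ge5/p$.

### 8.1 From orders to distributions

A domain point consists of a total order $\succ$ on $[mN]$, a possibly empty initial segment of that order, and a label, *visible* or *hidden*. Here $i\succ j$ means that $i$ comes first. The indices in the initial segment *own* the point.

We will construct a measure $\nu$ under which the visible points have mass $L$ and every index owns mass $L$. Let $P$ be the restriction of $\nu/L$ to the visible points. Let $H_j^0$ be its restriction to the points owned by $j$. Then
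$$L\cdot d_{\rm TV}(P,H_j^0)=\nu(\text{visible points not owned by }j).\tag{5}$$

To break ties, let $E_j$ be the distribution whose mass at each point is proportional to the number of indices that $j$ precedes there. By symmetry, its normalizing constant does not depend on $j$. Define
$$H_j=(1-\sigma/5)H_j^0+(\sigma/5)E_j.$$
Now $H_i(x)>H_j(x)$ exactly when $i\succ j$ at $x$. Thus the Scheffé sets do not depend on $\nu$, and queries depend on a sample only through its order.

The remaining $n-mN$ hypotheses are point masses on distinct new points. They have distance $1$ from $P$, and queries involving them have fixed answers.

### 8.2 The measure

In the following laws on orders, anything left unspecified is uniformly random.

- $\mathsf U$ is uniform.
- $\mathsf C_Y$ places $Y$ before $Z$, and $\mathsf C_Z$ places $Z$ before $Y$.
- $\mathsf A$ gives each $Y_v$ an independent uniform *height* in $[-1,1]$, and gives $Z_v$ the opposite height. It sorts the halves by decreasing height.
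- $\Pi$ gives each block an independent uniform *position* in $[0,1]$ and sorts the blocks by increasing position. It orders their interiors by an independent profile from $\mathcal D$. Its reversal is $\Pi^{\rm rev}$.

In every instance, the orders of the visible points will have measure
$$\Lambda=\tfrac1p\mathsf A+\tfrac1p\Pi+\big(\tfrac1p-1\big)\Pi^{\rm rev}+2\mu\,\mathsf C_Y+\mu\,\mathsf C_Z+\big(L+1-\tfrac3p-3\mu\big)\mathsf U,$$
which has total mass $L$.

Fix a leader $g\in B_v$. We use the following notation:

- $G$ is the half containing $g$, and $\bar G$ is the other half of $B_v$.
- $\Gamma\in\{Y,Z\}$ contains $g$, and $\bar\Gamma$ is its complement in $[mN]$.
- $R=B_v\setminus\{g\}$ and $O=[mN]\setminus B_v$.
- $\mu'=\mu$ if $g\in Z$, and $\mu'=0$ otherwise.

Also set
$$r_1=1-\frac{2p}3,\qquad r_2=1-\frac1{2r_1}\in\Big[\frac25,\frac12\Big],\qquad\zeta=\frac p2+\frac p{r_2}\le3p.$$

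The measure $\nu$ is the sum of the pieces below. Pieces V1–V7 are visible, and N1–N8 are hidden.

| Piece | Mass | Order | Owners |
|---|---|---|---|
| V1 | $2$ | $\mathsf A$, given $\text{height}(G)>0$ | halves of positive height |
| V2 | $1$ | $\Pi$, given $\text{position}(B_v)\le p$ | $g$ and everything before it |
| V3 | $\mu$ | $\mathsf C_\Gamma$ | $\Gamma$ |
| V4 | $1$ | $\mathsf A$, given $\text{height}(G)\le2p-1$ | none |
| V5 | $\mu'$ | $\mathsf C_Y$ | none |
| V6 | $\zeta$ | $\mathsf U$ | none |
| V7 | remainder | $\Lambda$ minus the order measures of V1–V6 | all |
| N1 | $2$ | $\mathsf A$, given $\text{height}(G)<0$ | halves of positive height |
| N2 | $\mu$ | $\mathsf C_{\bar\Gamma}$ | $\bar\Gamma$ |
| N3 | $1$ | $G\succ O\succ\bar G$ with probability $p$, otherwise $G\succ\bar G\succ O$ | all |
| N4 | $\mu'$ | $\mathsf C_Z$ | all |
| N5 | $p/2$ | $R\succ g\succ O$ or $g\succ O\succ R$, equally likely, with $O$ ordered as in $\Pi^{\rm rev}$ | all |
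| N6 | $p/(2r_1)$ | owners first | $R$, and each block other than $B_v$ independently with probability $r_1$ |
| N7 | $p/r_2$ | owners first | $g$, and each member of $R$ independently with probability $r_2$ |
| N8 | see below | owner first | a single index $j\ne g$ |

Piece V7 is nonnegative. Indeed, V1 and V4 are restrictions of $4\mathsf A$ and $\frac1p\mathsf A$ to disjoint events, and V2 is a restriction of $\frac1p\Pi$. The last three terms of $\Lambda$ dominate V3, V5 and V6.

In V2, N6 and N7 together, $g$ owns mass $1+p/r_2$. A member of $R$ owns $p/(2r_1)+p$, and a member of $O$ owns $p$. Piece N8 raises each of these totals to $1+p/r_2$.

Every index also owns mass $2$ in V1 and N1 together, and mass $\mu$ in V3 and N2 together. So all indices own the same total mass. The visible mass not owned by $g$ is $1+\mu'+\zeta$, which equals the hidden mass owned by $g$. The common total is therefore $L$.

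### 8.3 The Scheffé masses reveal nothing

**Lemma 10.** *The masses $H_i(S_{ij})$ and $H_j(S_{ij})$ depend on neither $g$ nor $\mathcal D$.*

*Proof.* Fix $i\ne j$, and let $d(i,j)$ be the mass owned by $i$ but not by $j$. We show that $d(i,j)$ depends on neither $g$ nor $\mathcal D$, and that $i\succ j$ on exactly half of the jointly owned mass. It follows that
$$H_i^0(i\succ j)=\frac12+\frac{d(i,j)}{2L},$$
which suffices because the $E_j$ are fixed.

**Joint ownership.** Pieces V1 and N1 together form $4\mathsf A$, owned by the halves of positive height. Their sum is independent of $g$ and $\mathcal D$, and so is the sum of V3 and N2. Pieces owned by all or by none contribute nothing to $d(i,j)$.

In V2, N6, N7 and N8, each index owns $1+p/r_2$. In V2, given the position $x\in[0,p]$ of $B_v$, each other block is an owner independently with probability $x$. The jointly owned masses are as follows.

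| Pair | V2 | N6 | N7 | Total |
|---|---|---|---|---|
| $g,O$ | $p/2$ | $0$ | $0$ | $p/2$ |
| $R,O$ | $0$ | $p/2$ | $0$ | $p/2$ |
| $O,O$, different blocks | $p^2/3$ | $pr_1/2$ | $0$ | $p/2$ |
| $O,O$, same block | $p/2$ | $p/2$ | $0$ | $p$ |
| $g,R$ | $0$ | $0$ | $p$ | $p$ |
| $R,R$ | $0$ | $p/(2r_1)$ | $pr_2$ | $p$ |

The total depends only on whether $i$ and $j$ share a block. This proves the claim about $d(i,j)$.

**Balance.** The *bias* of a measure is its mass on $i\succ j$ minus its mass on $j\succ i$. By symmetry, the jointly owned parts of V1+N1, V3, N2, N6 and N7 have bias zero.

The jointly owned part of V2 has bias $-p/2$ for a pair $(g,O)$. It has bias $\frac p2\mathrm{bias}(\Pi)$ for a pair inside $O$, and zero for a pair meeting $R$. Piece N5 has the opposite bias in each case.

It remains to consider V7, N3 and N4. Since $\mathsf A$ and $\mathsf U$ are invariant under reversal,
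$$\mathrm{bias}(\Lambda)=\mathrm{bias}(\Pi)+\mu\,\mathrm{bias}(\mathsf C_Y).$$
For either value of $\Gamma$, the signed measure V3+V5−N4 has bias $\mu\,\mathrm{bias}(\mathsf C_Y)$. So V7+N3+N4 has bias zero exactly when N3 has the same bias as $\text{V1}+\text{V4}+(\text{V2}-\Pi)$, with ownership now ignored.

For pairs inside $G$, inside $\bar G$ or inside $O$, all four of these terms have bias zero. For the other pairs, a half at height $x$ has bias $x$ against $O$, and a block at position $x$ has bias $1-2x$ against $O$. This gives:

| Pair | V1 | V4 | $\text{V2}-\Pi$ | N3 |
|---|---|---|---|---|
| $G,\bar G$ | $2$ | $-1$ | $0$ | $1$ |
| $G,O$ | $1$ | $p-1$ | $1-p$ | $1$ |
| $\bar G,O$ | $-1$ | $1-p$ | $1-p$ | $1-2p$ |

In every row, the last entry is the sum of the preceding three. ∎

### 8.4 The learner must find the special block

*Proof of Lemma 8.* By (5),
$$L\cdot d_{\rm TV}(P,H_j^0)=1+\mu'+\zeta+\begin{cases}0&j=g,\\3+\mu&j\in\bar G,\\2+\mu-p/2&j\in O\cap\bar\Gamma.\end{cases}$$
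If $g\in Y$, call all of $Z$ *forbidden*. On these indices, the quantity above is at least $3+\mu=2+\sqrt2$.

If $g\in Z_v$, call $Y_v$ *forbidden*. There the quantity is at least $4+2\mu=(2+\sqrt2)(1+\mu)$.

In both cases, a forbidden $j$ satisfies
$$d_{\rm TV}(P,H_j^0)-\alpha\,d_{\rm TV}(P,H_g^0)\ge\frac{22p(1+\mu')-3\alpha p}L\ge\frac{11\sigma}5.$$
Passing from $H^0$ to $H$ reduces this gap by at most $(1+\alpha)\sigma/5<\sigma$. Hence forbidden indices are invalid outputs. So are the indices above $mN$, which are at least as far from $P$.

We now define $\mathcal M$. Let $\theta=(2/p-1)/L\le\sigma/p^2$, which is the weight of $\Pi$ and $\Pi^{\rm rev}$ in $\Lambda/L$. The algorithm converts each record independently into an order.

- For a profile, it concatenates the ordered blocks in random order, and reverses the result with probability $(1/p-1)/(2/p-1)$.
- For a blank, it draws from the normalized sum of the other terms of $\Lambda$.

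It then runs the learner on domain points with these orders, supplying the fixed masses of Lemma 10. Each Scheffé query is answered by one comparison query to the same pair.

This is a run of the learner on one fixed class of hypotheses. After fixing the randomness of the conversion, changing one record changes at most one sample. Thus the transcript of $\mathcal M$ is $(\varepsilon,\delta)$-private.

Under the assumptions of part 2, the orders are i.i.d. from $\Lambda/L$. So the output of $\mathcal M$ has the same law as the learner's output on each of the $m$ instances given by the leaders. The leader of $B_v$ excludes $Z$ and the indices above $mN$. The leader of any other block $B_u$ excludes $Y_u$. Each exclusion fails with probability at most $\beta$. The output therefore lies in $Y_v$ with probability at least $1-m\beta\ge3/4$. ∎

## 9 Finding the Leader of a Block

*Proof of Lemma 9.* Stop the algorithm when it halts or is about to make its $(t+1)$-st fresh query. We answer its queries by revealing more than it asks.

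Initially, reveal positions $a+1,\dots,N$ of the order. At a fresh query, take its two endpoints in turn. If an endpoint is still unrevealed, reveal the entire suffix that begins with it.

Every query then has a revealed endpoint, so its answer is determined. Indeed, a noncritical query has an endpoint beyond position $a$, and a critical query is either fresh or meets an earlier fresh query. The revealed information and the algorithm's coins, which we call the *view*, determine the event "accept or $F>t$". It suffices to show that the laws of the view under $\mathcal U_Y$ and $\mathcal U_Z$ are within $0.02$ in total variation.

Draw the order uniformly, so that its law is the equal mixture of $\mathcal U_Y$ and $\mathcal U_Z$. Let $r$ be the number of unrevealed elements. Given the view, they occupy the first $r$ positions in uniformly random order. A revealing step replaces $r$ by a uniform $r'\in\{0,\dots,r-1\}$, and
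$$\mathbb E(r'+1)^{-1/2}=\frac1r\sum_{k=1}^rk^{-1/2}\le\frac2{\sqrt r}\le3(r+1)^{-1/2}.$$
There are at most $2t$ such steps. At the end, $\mathbb E(r+1)^{-1/2}\le9^ta^{-1/2}\le a^{-1/4}$. By Markov's inequality, $\Pr[r<r_0]\le\sqrt{r_0}\,a^{-1/4}$ for every positive integer $r_0$.

Let $\lambda_k$ be the fraction of the first $k$ elements that lie in $Y$. Hoeffding's inequality for sampling without replacement gives
$$\Pr[|2\lambda_k-1|>0.005]\le2e^{-k/80000}.$$
Choose a constant $r_0$ such that these bounds sum to at most $0.005$ over $k\ge r_0$. Then choose $K_0$ so that $\sqrt{r_0}\,a^{-1/4}\le0.01$.

The distance between the two laws of the view equals
$$\mathbb E\,\big|2\Pr[\text{first element}\in Y\mid\text{view}]-1\big|.$$
When $r\ge1$, this conditional probability is $\lambda_r$. The expectation is therefore at most $0.01+0.005+0.005=0.02$. ∎
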